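# A Short Proof of Approximate Individual Representation for Voter Interval Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individual representation (IR) asks that every member of a large and cohesive group of voters approve a proportional number of committee members. Brill, Israel, Micha, and Peters proved that, for voter interval preferences, a $(2,4)$-approximation of IR can be computed in polynomial time. We give a short proof of this result by means of a different algorithm, in which equally spaced voters pick two candidates each. The analysis is a single counting argument, with no induction and no auxiliary lemmas. It also improves the guarantee for voter interval preferences from $(2,4)$ to $(2,1)$, which is optimal among guarantees with constant parameters.

## 1 Introduction

In approval-based committee voting, $n$ voters each name the candidates they approve, and $k$ candidates are to be elected. Proportionality axioms such as extended justified representation (Aziz et al., 2017a) protect groups of at least $\ell\cdot n/k$ voters who agree on $\ell$ candidates, but they can leave some members of such a group without any representative. Brill et al. (2022) therefore proposed *individual representation (IR)*. It assigns to each voter $i$ an entitlement $f_i$, the largest $\ell$ for which she belongs to such a group, and requires that she approve $f_i$ committee members.

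IR committees need not exist, and deciding whether they do is $\Theta_2^p$-complete (Ai and Tao, 2026). Brill et al. (2022) showed that no non-trivial approximation is possible either, even for candidate interval preferences. Their main positive result concerns *voter interval* preferences. On this domain, one can efficiently find a committee that gives each voter at least $f_i/2-2$ representatives, a guarantee called $(2,4)$-IR.

Their algorithm first computes, for every voter, a set of candidates certifying her entitlement. It then sweeps over the voters once in each direction and adds candidates wherever a demand is unmet. Most of the work lies in showing that at most $k$ seats are used. This takes one lemma per sweep, each proved by two nested inductions and a case distinction. We are not aware of any other proof, or of any later improvement of the bound.

In this paper, we hand out the seats in advance, so that the size bound holds by construction. We appoint $\lfloor k/2\rfloor$ equally spaced voters as *delegates*. Among the unelected candidates she approves, each delegate picks the one whose support reaches furthest to the left, and then the one whose support reaches furthest to the right. Entitlements are never computed. A direct count shows that each voter receives at least $\lfloor f_i/2\rfloor$ representatives (Theorem 1), and this is best possible for every value of $f_i$ (Theorem 2). Since Brill et al. phrase their theorem in terms of their own algorithm, Appendix A also gives a short analysis of that algorithm, under the convention that only unelected candidates are added. The main text does not depend on the appendix.

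Several ingredients have precedents. Spending half of the seats on each direction is the idea of Brill et al. (2022). Equally spaced voters were used by Aziz et al. (2017b) to obtain locally stable committees for single-crossing and single-peaked rankings, and by Pierczyński and Skowron (2022) to obtain core-stable committees in restricted domains. Counting equally spaced points in an interval also underlies systematic sampling (Madow, 1949), which Avramidis et al. (2026) apply to structured elections. Arguing from a single unelected candidate is the viewpoint behind the axiom EJR+ (Brill and Peters, 2023), and choosing the interval that reaches furthest is the textbook greedy step for interval covering. Our contribution is to combine these ideas into a guarantee for every individual voter.

## 2 Preliminaries

For integers $a\le b$, write $[a,b]=\{a,\dots,b\}$. An *election* $(A,k)$ has voters $N=[1,n]$, a finite set $C$ of candidates, a *profile* $A=(A_1,\dots,A_n)$ of approval sets $A_i\subseteq C$, and an integer $k$ with $1\le k\le |C|$. A *committee* is a set of $k$ candidates. For $S\subseteq C$, let $N(S)=\{i\in N: S\subseteq A_i\}$. The *entitlement* of voter $i$ is

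$$f_i=\max\{|S| : S\subseteq A_i \text{ and } |N(S)|\ge |S|\cdot n/k\}.$$

We call a set $S$ attaining this maximum a *witness* for $i$.

**Definition 1** (Brill et al., 2022). For $\alpha\ge1$ and $\beta\ge 0$, a committee $W$ provides *$(\alpha,\beta)$-IR* if $\alpha\cdot|W\cap A_i|+\beta\ge f_i$ for all $i\in N$.

**Definition 2** (Elkind and Lackner, 2015). A profile satisfies *voter interval (VI)* if the voters can be ordered so that the supporters of each candidate are consecutive.

Given a VI profile, such an order can be computed in polynomial time (Elkind and Lackner, 2015). This is the only external result we use, and the original proof uses it as well. We number the voters $1,\dots,n$ from left to right in this order. For each candidate $c$ with at least one supporter, we write $N(\{c\})=[a_c,b_c]$.

## 3 Individual Representation for Voter Interval Preferences

### 3.1 The Algorithm and its Guarantee

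Let $q=2n/k$, the number of voters that corresponds to two seats. Algorithm 1 places a delegate at every multiple of $q$, rounded up. The idea is that whenever a delegate approves a candidate $c$ but passes over it, her two picks together cover all supporters of $c$.

> **Algorithm 1: $(2,1)$-IR for voter interval profiles**
>
> 1. Set $W\gets\emptyset$.
> 2. For $t=1,\dots,\lfloor k/2\rfloor$, let $d_t=\lceil tq\rceil$ and make two picks, skipping a pick if $A_{d_t}\setminus W$ is empty.
>    - *Left pick:* add to $W$ a candidate $x\in A_{d_t}\setminus W$ with smallest $a_x$.
>    - *Right pick:* add to $W$ a candidate $y\in A_{d_t}\setminus W$ with largest $b_y$.
> 3. Fill $W$ up to size $k$ arbitrarily and return it.

Ties are broken arbitrarily. The loop runs over exactly those integers $t$ with $0<tq\le n$, so every $d_t$ is a voter. The same voter may be the delegate in several iterations.

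**Theorem 1.** *For every election with a VI profile, Algorithm 1 computes in polynomial time a committee $W$ such that*

$$|W\cap A_i|\ge\lfloor f_i/2\rfloor\qquad\text{for all } i\in N.$$

*In particular, $W$ provides $(2,1)$-IR, and hence $(2,4)$-IR.*

*Proof.* There are at most $k$ picks, each requiring one scan of the candidates. So the algorithm returns a committee in polynomial time.

Fix a voter $i$ and a witness $S$ for $i$. If $S\subseteq W$, then $|W\cap A_i|\ge f_i$ and we are done. Otherwise, choose $c\in S\setminus W$. Then $i\in[a_c,b_c]$, and $c$ has at least $f_i\cdot n/k=(f_i/2)\cdot q$ supporters. The real interval $(a_c-1,\,b_c]\subseteq(0,n]$ thus has length at least $(f_i/2)\cdot q$, so it contains $tq$ for at least $\lfloor f_i/2\rfloor$ integers $t$. Each such $t$ is an iteration whose delegate $d_t=\lceil tq\rceil$ lies in $[a_c,b_c]$, that is, approves $c$.

Consider one of these iterations. As $c$ is never elected, it is available for both picks. Hence both picks $x$ and $y$ are made, and they satisfy $a_x\le a_c$ and $b_y\ge b_c$. Since $d_t$ approves both, all voters in $[a_c,d_t]$ approve $x$, and all voters in $[d_t,b_c]$ approve $y$. So $i$ approves $x$ or $y$. No candidate is picked twice, and therefore $|W\cap A_i|\ge\lfloor f_i/2\rfloor$. $\square$

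**Example 1.** Let $n=10$ and $k=5$. Take two candidates for each of the supporter sets $[1,4]$, $[2,5]$, $[6,9]$, and $[7,10]$, so that $f_i=2$ for every voter. Here $q=4$, and the delegates are voters $4$ and $8$. Voter $4$ picks candidates supported by $[1,4]$ and $[2,5]$, and voter $8$ picks candidates supported by $[6,9]$ and $[7,10]$. Every voter is represented at least once.

### 3.2 Tightness

In Example 1, no committee represents all of the voters $1$, $5$, $6$, and $10$ twice. The same obstruction occurs for every entitlement. The construction below combines two instances of Brill et al. (2022). Each half has the shape of their lower-bound instance for VI, and the case $\ell=1$ is their six-voter instance without a committee providing semi-strong justified representation.

**Theorem 2.** *For every integer $\ell\ge1$, there is an election with a VI profile and $k=2\ell+1$ in which every committee $W$ leaves some voter $i$ with $f_i=\ell$ and $|W\cap A_i|\le\lfloor \ell/2\rfloor$.*

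*Proof.* Let $n=2k$, and take $\ell$ candidates for each of the supporter sets

$$[1,k-1],\qquad[2,k],\qquad[k+1,2k-1],\qquad[k+2,2k].$$

This gives $4\ell\ge k$ candidates. Each supporter set has size $2\ell=\ell\cdot n/k$. The voters $1$, $k$, $k+1$, and $2k$ therefore have entitlement $\ell$, and their approval sets are pairwise disjoint. Giving each of them at least $\lfloor\ell/2\rfloor+1\ge(\ell+1)/2$ representatives would take at least $2\ell+2>k$ seats. $\square$

**Corollary 3.** *Let $\alpha\ge1$ and $\beta\ge0$ be constants. Every election with a VI profile admits an $(\alpha,\beta)$-IR committee if and only if $\alpha\ge2$ and $\beta\ge1$.*

*Proof.* Sufficiency follows from Theorem 1. Conversely, Theorem 2 forces $\alpha\lfloor\ell/2\rfloor+\beta\ge\ell$ for all $\ell\ge1$. Taking $\ell=1$ gives $\beta\ge1$, and letting $\ell\to\infty$ gives $\alpha\ge2$. $\square$

Necessity can already be deduced from the two instances of Brill et al. (2022). The new part of the corollary is sufficiency.

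## 4 Discussion

Fixing in advance who fills each seat reduces the approximation of IR on the voter interval domain to counting equally spaced points in an interval, and it yields the optimal constants. The proof of Theorem 1 in fact establishes a property in the style of EJR+: every supporter of an unelected candidate $c$ approves at least $\lfloor |N(\{c\})|\cdot k/(2n)\rfloor$ committee members.

Algorithm 1 relies on the voter order. It would be interesting to find a natural rule, defined for all profiles, that achieves the same guarantee whenever the profile happens to satisfy VI.

## A The Two-Round Algorithm

We now analyze the algorithm of Brill et al. (2022). For each voter $i$, fix a witness $S_i$. Under VI, the set $N(S_i)$ is an interval $[l_i,r_i]$ containing $i$. With $q=2n/k$ as before, start from $X=Y=\emptyset$ and proceed as follows.

- *Round 1.* For $i=1,\dots,n$: while $|X\cap A_i|<\lfloor (r_i-i+1)/q\rfloor$ and $S_i\not\subseteq X$, add a member of $S_i\setminus X$ to $X$.
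- *Round 2.* For $i=n,\dots,1$: while $|Y\cap A_i|<\lfloor (i-l_i)/q\rfloor$ and $S_i\not\subseteq X\cup Y$, add a member of $S_i\setminus(X\cup Y)$ to $Y$.

Finally, fill $X\cup Y$ up to a committee $W$.

This description fixes one convention. The original pseudocode asks for a subset of $S_i$ of prescribed size that overlaps the elected candidates as little as possible, but $S_i$ may be too small to contain such a subset. In line with the text accompanying that pseudocode, we add only unelected candidates, and we stop when $S_i$ is exhausted. The two descriptions agree whenever enough unelected candidates remain in $S_i$.

**Proposition 4.** *For every election with a VI profile, the two-round algorithm described above returns a $(2,4)$-IR committee in polynomial time.*

The first part of the proof replaces the two size lemmas of Brill et al. (2022). The other two parts follow their reasoning.

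*Proof. Size.* Let $x_1,x_2,\dots$ be the members of $X$ in the order in which they are added. We show by induction that $b_{x_t}\ge tq$.

Suppose that voter $i$ adds $x_t$, and consider any $s$ with $(i-1)/q<s<t$. Then $b_{x_s}\ge sq>i-1$. Also $a_{x_s}\le i$, because $x_s$ was added by one of the voters $1,\dots,i$. So $i$ approves $x_s$. By the loop condition, there are at most $(r_i-i+1)/q-1$ such indices $s$. Hence

$$t-1\le\frac{i-1}{q}+\frac{r_i-i+1}{q}-1,$$

which gives $tq\le r_i\le b_{x_t}$ and completes the induction.

As $b_{x_t}\le n$, we obtain $|X|\le n/q=k/2$. The threshold in Round 2 is at most $(i-l_i+1)/q$, so the same argument with the voter order reversed gives $|Y|\le k/2$.

*Representation.* If $S_i\subseteq X\cup Y$, then $|W\cap A_i|\ge f_i$. Otherwise, voter $i$ reached her threshold in both rounds. Since $X$ and $Y$ are disjoint,

$$|W\cap A_i|\ge\Big\lfloor\frac{r_i-i+1}{q}\Big\rfloor+\Big\lfloor\frac{i-l_i}{q}\Big\rfloor\ge\frac{|N(S_i)|}{q}-2\ge\frac{f_i}{2}-2.$$

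*Running time.* It suffices to find the witnesses efficiently. The candidates approved by all voters in $[a,b]$ are exactly those in $A_a\cap A_b$. Therefore

$$f_i=\max_{1\le a\le i\le b\le n}\ \min\big\{|A_a\cap A_b|,\ \lfloor (b-a+1)\cdot k/n\rfloor\big\},$$

and for a maximizing pair $(a,b)$, any $f_i$ members of $A_a\cap A_b$ form a witness for $i$. $\square$
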